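# Polynomial equivalence of two sum-of-squares hierarchies for the stability number and their limits on expanders

Claude

*Autonomous unpublished manuscript*

**Abstract** Sums of squares give two hierarchies of semidefinite upper bounds for the stability number $\alpha(G)$: the bounds $\mathrm{las}^{(r)}(G)$ of Lasserre and the copositive bounds $\vartheta^{(s)}(G)$ of de Klerk and Pasechnik. Gvozdenović and Laurent (Math. Program. 110:145–173, 2007) proved that $\mathrm{las}^{(r)}(G)\le\vartheta^{(r-1)}(G)$. We prove a converse: $\vartheta^{(2r-2)}(G)\le(23\,\mathrm{las}^{(r)}(G)/r)^{2r}$ for every graph and every $1\le r\le\alpha(G)$. For $r\ge2$ the level $2r-2$ cannot be lowered, and no fixed level admits an exponent below $2r-1$. The method also yields lower bounds from the spectrum alone. Every $\Delta$-regular graph on $n\ge 2(\Delta+1)$ nodes whose nontrivial eigenvalues have absolute value at most $\lambda$ satisfies $\mathrm{las}^{(r)}(G)=\Omega\big(\frac{n}{\Delta+1}(\frac{\Delta+1}{\lambda+1})^{1/r}\big)$, uniformly in $r$. For regular graphs of density about $1/2$ with $\lambda=O(\sqrt n)$, and for $r$ up to a constant times $\log n$, the least possible order of $\mathrm{las}^{(r)}(G)$ is $r\,n^{1/(2r)}$. It is attained by the symplectic graphs.

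**Keywords** Stability number · Lasserre hierarchy · Copositive programming · Sum of squares · Expander

**Mathematics Subject Classification** 05C69 · 05C48 · 90C22 · 90C27

## 1 Introduction

The theta number of Lovász [15] is the basic semidefinite upper bound for the stability number $\alpha(G)$ of a graph $G$. Sums of squares of polynomials strengthen it in two ways. Lasserre [13] starts from the 0/1 formulation of $\alpha(G)$ and obtains bounds $\mathrm{las}^{(r)}(G)$, which are exact for $r\ge\alpha(G)$ [14]. De Klerk and Pasechnik [3] start from the Motzkin–Straus formulation and obtain bounds $\vartheta^{(s)}(G)$ by approximating the copositive cone. They conjectured that these are exact for $s\ge\alpha(G)-1$. Gvozdenović and Laurent [7] proved this for $\alpha(G)\le8$, and Baek and Vargas [1] recently proved it in general.

These convergence results do not describe the bounds at a fixed level, which is where they can be computed in polynomial time. There the main comparison is the inequality
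$$\mathrm{las}^{(r)}(G)\le\vartheta^{(r-1)}(G)\tag{1}$$
of [7, Theorem 4], where numerical examples show that it can be strict. We ask how much stronger Lasserre's hierarchy can be. The answer is that it is stronger only by a polynomial. For $r\le\alpha(G)$, the copositive bound that uses polynomials of the same degree $2r$ is at most $(23\,\mathrm{las}^{(r)}(G)/r)^{2r}$, whatever the number of nodes. The exponent is optimal up to an additive 1.

This makes the copositive hierarchy a tool for proving lower bounds on Lasserre's, and leads to a second question: which properties of a graph force $\mathrm{las}^{(r)}(G)$ to be large? Much is known for random graphs. For $G(n,1/2)$ and fixed $r$, Meka, Potechin and Wigderson [16] proved a lower bound of $n^{1/(2r)}$ and Hopkins, Kothari and Potechin [8] one of $n^{1/(r+1)}$, both up to logarithmic factors. Barak et al. [2] reached $n^{1/2-o(1)}$. Sparse random graphs are treated in [9,10]. Kunisky and Yu [12] used character sums to obtain $\Omega(n^{1/3})$ for Paley graphs at level $r=2$. Apart from lower bounds on $\alpha(G)$ itself, we know of no earlier result for $r\ge2$ that assumes only a spectral gap.

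We prove such a result for all levels and for all regular graphs of density at most $1/2$. In the dense case we find the exact order. If $G$ is regular, has density about $1/2$ and has nontrivial eigenvalues $O(\sqrt n)$, then its theta number has order $\sqrt n$. We show that $\mathrm{las}^{(r)}(G)=\Omega(r\,n^{1/(2r)})$ for $r$ up to a constant times $\log n$, and that the symplectic graphs attain this bound. So on dense optimal expanders, level $r$ can take the $r$-th root of the theta number and can do no better. In particular, the bound $n^{1/2-o(1)}$ for random graphs is not a consequence of their spectral gap.

The starting point is that the vectors in a sum of squares certificate for $\mathrm{las}^{(r)}(G)$ have small norm, because the certificate can be evaluated at small stable sets. Raghavendra and Weitz [18] used evaluation at feasible points in a similar way to bound the bit complexity of certificates. For us it means that a certificate tolerates errors, so that it can be tested against moments which are only approximately feasible.

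Section 2 recalls the two hierarchies and states the results. Sections 3 and 4 prove the converse of (1) and its near-optimality. Section 5 treats expanders, Sect. 6 treats symplectic graphs, and Sect. 7 contains some remarks and open problems.

**Some notation** Throughout, $G=(V,E)$ has $n$ nodes and adjacency matrix $A_G$, and $I$, $J$ are the identity and the all-ones matrix. We write $u\simeq v$ if $u=v$ or $uv\in E$. A tuple of nodes is *stable* if its entries are distinct and form a stable set. We set $[d]=\{1,\dots,d\}$, $x^S=\prod_{i\in S}x_i$ and $(\zeta)_j=\zeta(\zeta-1)\cdots(\zeta-j+1)$, and $\chi^S$ is the incidence vector of $S$. For polynomials, $f\le_c g$ means that $g-f$ has nonnegative coefficients. Vectors lie in a Euclidean space of arbitrary finite dimension. Unless stated otherwise, $\mathbb E$ is the average over independent uniform nodes.

## 2 Semidefinite bounds for the stability number

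### 2.1 The bounds of Lasserre

For $r\ge1$ and $x=(x_U)_{U\subseteq V,\,|U|\le2r}$, let $M_r(x)=(x_{S\cup T})_{|S|,|T|\le r}$. As in [7],
$$\mathrm{las}^{(r)}(G)=\max\Big\{\sum_{i\in V}x_i:\ M_r(x)\succeq0,\ x_\emptyset=1,\ x_{ij}=0\ (ij\in E),\ x_U\ge0\ (|U|=r+1)\Big\}.\tag{2}$$
Every feasible $x$ vanishes on the sets that are not stable.

Given a feasible $x$ and a set $X\subseteq V$, define a linear functional on univariate polynomials of degree at most $2r$ by
$$\ell_X\big((\zeta)_j\big)=j!\sum_{U\subseteq X,\ |U|=j}x_U.\tag{3}$$
This amounts to substituting $\zeta=\sum_{i\in X}z_i$, reducing modulo $z_i^2-z_i$, and replacing $z^U$ by $x_U$. Hence $\ell_X$ is nonnegative on squares, and therefore on all polynomials of degree at most $2r$ that are nonnegative on $\mathbb R$.

### 2.2 The bounds of de Klerk and Pasechnik

Put $\sigma(x)=\sum_ix_i$ and $Q(x)=x^{\mathrm T}(I+A_G)x$. Let $\mathcal S_d$ be the cone of forms $f$ of degree $d$ for which $f(x_1^2,\dots,x_n^2)$ is a sum of squares. Then
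$$\vartheta^{(s)}(G)=\min\{t:\ \sigma^s\,(tQ-\sigma^2)\in\mathcal S_{s+2}\}.$$
These bounds are nonincreasing in $s$ and are at least $\alpha(G)$. By [20] (see also [7, Proposition 2]), $f\in\mathcal S_d$ if and only if
$$f=\sum_{W\subseteq V,\ |W|\le d,\ |W|\equiv d\ (\mathrm{mod}\ 2)}x^W\,\|h_W(x)\|^2,\tag{4}$$
where $h_W$ is a vector of forms of degree $(d-|W|)/2$.

### 2.3 Dual formulation

**Definition 1** A *certificate* of order $r$ and value $k$ is a family of vectors $g_S$, indexed by the stable sets of size at most $r$, such that the numbers $\gamma_U=\sum_{(S,T):\,S\cup T=U}\langle g_S,g_T\rangle$ satisfy
$$\gamma_\emptyset=k,\qquad \gamma_{\{i\}}\le-1\ \ (i\in V),\qquad \gamma_U\le0\ \ (U\text{ stable},\ 2\le|U|\le2r).\tag{5}$$

**Lemma 1** *There is a certificate of order $r$ and value $\mathrm{las}^{(r)}(G)$. Every certificate of order $r$ and value $k$ satisfies $\|g_S\|^2\le4^rk$ for all $S$.*

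*Proof* Restrict the variables and the matrix in (2) to stable sets. The functions $z^S$, for $S$ stable, are linearly independent on the incidence vectors of stable sets. So the moments of the uniform distribution on all stable sets are strictly feasible, and the dual optimum is attained with no gap. A Gram representation of the optimal dual matrix satisfies (5).

If $R$ is stable and $|R|\le r$, then $\|\sum_{S\subseteq R}g_S\|^2=\sum_{U\subseteq R}\gamma_U\le k$. Möbius inversion gives $\|g_S\|\le2^{|S|}\sqrt k$. □

Call a triple $(c,a,b)$ of nonnegative integers *admissible* if $c+a\le r$ and $c+b\le r$. For $\mu>0$ put
$$\mu_{cab}=\frac{\mu^{c+a+b}}{c!\,a!\,b!}.$$
All sums over $c,a,b$ below run over admissible triples.

**Lemma 2** *If $\mu\ge r$ and $\beta_0,\dots,\beta_r\ge0$, then*
$$\sum_{c,a,b}\mu_{cab}\,\beta_{c+a}\beta_{c+b}\le2^r\Big(\sum_{j=0}^r\frac{\mu^j}{j!}\beta_j\Big)^2.$$

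*Proof* With $i=c+a$ and $j=c+b$ we have $\mu_{cab}=\frac{\mu^i}{i!}\frac{\mu^j}{j!}\binom ic\frac{(j)_c}{\mu^c}$. The last factor is at most 1. Now sum over $c$. □

### 2.4 The main results

**Theorem 1** *For every graph $G$ and every integer $1\le r\le\alpha(G)$,*
$$\vartheta^{(2r-2)}(G)\le\Big(\frac{23\,\mathrm{las}^{(r)}(G)}{r}\Big)^{2r}.$$

If $\alpha(G)<r$, the theorem at level $\alpha(G)$ gives $\vartheta^{(2r-2)}(G)\le23^{2r}$. Together with (1) we obtain the following.

**Corollary 1** *On any class of graphs, some fixed level of Lasserre's hierarchy is bounded if and only if some fixed level of the copositive hierarchy is bounded. The same holds with "polylogarithmic in $n$" or "$n^{o(1)}$" in place of "bounded".*

The next theorem shows that the level in Theorem 1 is optimal, and that raising it to any other constant cannot bring the exponent below $2r-1$.

**Theorem 2** *Let $r\ge2$ and $m\ge1$. There are graphs $H_N$ $(N\ge2r)$ with $\alpha(H_N)=\mathrm{las}^{(r)}(H_N)=(2r-1)m$ such that:*

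(i) *$\vartheta^{(2r-3)}(H_N)\to\infty$ as $N\to\infty$;*

(ii) *for each $s\ge0$, $\vartheta^{(s)}(H_N)\ge50^{-(s+2)}m^{2r-1}$ for all sufficiently large $N$.*

An *$(n,\Delta,\lambda)$-graph* is a $\Delta$-regular graph on $n$ nodes whose adjacency eigenvalues, apart from one copy of $\Delta$, have absolute value at most $\lambda$. For a noncomplete such graph put
$$p=\frac{\Delta+1}n,\qquad q=1-p,\qquad \varepsilon=\frac{\lambda+1}{qn}.$$

**Theorem 3** *Let $G$ be a noncomplete $(n,\Delta,\lambda)$-graph, and let $r\ge1$ and $s\ge0$.*

(i) *If $p\le1/2$, then* $\displaystyle\mathrm{las}^{(r)}(G)\ge2^{-22}\,\frac n{\Delta+1}\Big(\frac{\Delta+1}{\lambda+1}\Big)^{1/r}$.

(ii) *If $\varepsilon\le(q/4)^{2r}$, then* $\mathrm{las}^{(r)}(G)\ge2^{-19}q^2\,r\,\varepsilon^{-1/r}$.

(iii) $\vartheta^{(s)}(G)\ge(q/68)^{s+2}\,\varepsilon^{-1}$.

We have not optimized the constants. For $\lambda=O(\sqrt\Delta)$, Hoffman's upper bound is $O(\sqrt\Delta)$ times Turán's lower bound $n/(\Delta+1)$. Part (i) says that level $r$ always retains a factor $\Omega(\Delta^{1/(2r)})$. Part (ii) limits what sums of squares can prove about pseudorandom candidates for Ramsey graphs.

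**Corollary 2** *Fix $q_0,\beta,C>0$. If $G$ is an $(n,\Delta,\lambda)$-graph with $q\ge q_0$, $\lambda\le n^{1-\beta}$ and $\mathrm{las}^{(r)}(G)\le C\log n$, then $r=\Omega(\log n)$.*

Indeed, put $y=r^{-1}\ln(1/\varepsilon)$ and note that $\ln(1/\varepsilon)=\Omega(\log n)$. Either $y\le2\ln(4/q)$, or (ii) applies and gives $e^y/y=O(1)$. In both cases $y=O(1)$.

Let $\omega$ be a nondegenerate alternating form on $\mathbb F_2^{2m}$, where $m\ge2$. The *symplectic graph* $\mathrm{Sp}_m$ has the nonzero vectors as nodes, and distinct nodes $u,v$ are adjacent when $\omega(u,v)=0$. It has $n=4^m-1$ nodes, and its stability number is well known to be $2m+1$.

**Theorem 4** *The graph $\mathrm{Sp}_m$ is an $(n,\,2^{2m-1}-2,\,2^{m-1}+1)$-graph, and for $1\le r\le m$,*
$$2^{-23}\,r\,2^{m/r}\le\mathrm{las}^{(r)}(\mathrm{Sp}_m)\le92\,r\,2^{m/r}.$$

Thus Theorem 3(ii) is sharp up to an absolute constant at density about $1/2$, uniformly in $r$. Moreover, $\mathrm{las}^{(2)}(\mathrm{Sp}_m)=O(n^{1/4})$, while Theorem 3(iii) gives $\vartheta^{(s)}(\mathrm{Sp}_m)=\Omega(136^{-s}\sqrt n)$. So the copositive hierarchy needs $\Omega(\log n)$ levels to match the second level of Lasserre's on these graphs.

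## 3 Proof of Theorem 1

Let $(g_S)$ be a certificate of value $k=\mathrm{las}^{(r)}(G)$, and put $\mu=2k$. Then $\mu\ge r$. For each stable set $W$ with $|W|\le r$ define
$$h_W=\sum_{S\supseteq W}\mu^{|S\setminus W|}\,x^{S\setminus W}\sigma^{r-|S|}\,g_S,$$
and let
$$\Phi=\sum_W\mu^{|W|}\,x^W\sigma^{|W|}\,\|h_W\|^2.$$
Then $\Phi\in\mathcal S_{2r}$. Expanding, $\Phi$ is the sum over all triples $(W,S,T)$ with $W\subseteq S\cap T$ of the terms
$$\langle g_S,g_T\rangle\,\mu^j\,x^Wx^{S\setminus W}x^{T\setminus W}\sigma^{2r-j},\qquad j=|S|+|T|-|W|.$$

Consider first the triples for which $W=S\cap T$ and $S\cup T$ is stable. By (5), their terms add up to
$$\sum_U\gamma_U\,\mu^{|U|}x^U\sigma^{2r-|U|}\le_c(k-\mu)\sigma^{2r}=-k\sigma^{2r}.$$

For every other triple there are $u\in S\setminus W$ and $v\in T\setminus W$ with $u\simeq v$. Fix $c=|W|$, $a=|S\setminus W|$ and $b=|T\setminus W|$. Order the three sets and choose the positions of $u$ and $v$. Since $Q=\sum_{u\simeq v}x_ux_v$, the monomials $x^Wx^{S\setminus W}x^{T\setminus W}$ of these triples have a sum which is coefficientwise at most
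$$\frac{ab}{c!\,a!\,b!}\,Q\,\sigma^{a+b+c-2}.$$
By Lemma 1, $|\langle g_S,g_T\rangle|\le4^rk$. Therefore
$$\Phi\le_c k\,\sigma^{2r-2}(tQ-\sigma^2),\qquad\text{where } t=4^rr^2\sum_{c,a,b}\mu_{cab}.$$
Forms with nonnegative coefficients belong to $\mathcal S_{2r}$, so $\vartheta^{(2r-2)}(G)\le t$.

Finally, $\sum_{j\le r}\mu^j/j!\le(e\mu/r)^r$ since $\mu\ge r$. Lemma 2 and $r^{1/r}\le3^{1/3}$ give $t\le8^rr^2(2ek/r)^{2r}\le(23k/r)^{2r}$. □

## 4 Proof of Theorem 2

### 4.1 A lower bound for the copositive hierarchy

**Definition 2** Let $d\ge2$. A function $\nu:V^d\to\mathbb R_+$ is *$\eta$-positive* if it is symmetric, is supported on stable tuples, has total mass at least $1/2$, and satisfies
$$\sum_{\mathbf c\in V^c,\ \mathbf a,\mathbf b\in V^a}\nu(\mathbf c,\mathbf a,\mathbf b)\,\langle h(\mathbf c,\mathbf a),h(\mathbf c,\mathbf b)\rangle\ge-\eta\tag{6}$$
whenever $c+2a=d$ and $h$ is a vector-valued function on $V^{c+a}$ with $\|h\|\le1$ everywhere.

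**Lemma 3** *If there is an $\eta$-positive function on $V^d$ with $\eta>0$, then $\vartheta^{(d-2)}(G)\ge1/(2\cdot17^d\eta)$.*

*Proof* Let $t=\vartheta^{(d-2)}(G)$, and decompose $f=\sigma^{d-2}(tQ-\sigma^2)$ as in (4). For $S$ disjoint from $W$ with $|S|=(d-|W|)/2$, let $h_{W,S}$ be the coefficient of $x^S$ in $h_W$. Then
$$h_{W,S}=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,h_W(\chi^{W\cup S'}).$$
Since $\|h_W(\chi^{W\cup S'})\|^2\le f(\chi^{W\cup S'})\le td^d$, we get $\|h_{W,S}\|^2\le2^dtd^d$.

For a stable set $U$ of size $d$, compare the coefficients of $x^U$ in (4):
$$-d!=\sum_{U=W\sqcup S\sqcup T,\ |S|=|T|}\langle h_{W,S},h_{W,T}\rangle.$$
The sum has at most $3^d$ terms. Summing against $\nu$ and using symmetry and (6) gives $d!/2\le3^d\eta\,2^dtd^d$. The claim follows from $d!\ge(d/e)^d$ and $6e<17$. □

### 4.2 The graphs $H_N$

The construction applies the reduction of Feige et al. [4] to Tseitin parity equations, which Grigoriev [6] used for sum of squares lower bounds. Different examples, on which a weaker copositive hierarchy converges slowly, appear in [19].

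Take $m$ disjoint *blocks* of $N$ *indices* each. A *cell* is a set of $2r$ indices from one block. For each cell $B$, introduce variables $\xi_{B,ij}\in\mathbb F_2$ for the pairs $\{i,j\}\subseteq B$, and fix constants $\beta_{B,i}\in\mathbb F_2$ $(i\in B)$ with sum 1. The *equations at $i$* are
$$\sum_{j\in B\setminus\{i\}}\xi_{B,ij}=\beta_{B,i}\qquad\text{for all cells }B\ni i.$$
A node of $H_N$ is an index $i$ together with an assignment, to the variables involving $i$, that satisfies the equations at $i$. Two distinct nodes are adjacent if they have the same index or disagree on a variable.

The $2r$ equations of a cell add up to $0=1$. So a stable set has at most $2r-1$ nodes from each block.

Call a tuple of indices *free* if its entries are distinct and contain no cell. The stable tuples with a given free tuple of indices are the *solutions* of the equations at these indices, in the variables involving them. We use two facts.

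(a) A solution for a subtuple of a free tuple extends to the whole tuple. Indeed, for a new index $i$ and a cell $B\ni i$, choose $j\in B$ outside the tuple. The variable $\xi_{B,ij}$ is still unassigned and occurs in only one of the equations. Restriction is thus an affine surjection, and it maps a uniform solution to a uniform solution.

(b) In a uniform solution, the groups of variables belonging to different cells are independent. They remain independent after conditioning on the solution for a subtuple.

By (a), $\alpha(H_N)=(2r-1)m$. Now let $x$ be feasible for (2), and let $X$ be the set of nodes of one block. Then $\ell_X((\zeta)_{2r})=0$. The polynomial $(\zeta)_{2r-1}$ is at most $(2r-1)!$ for $\zeta\le2r-1$, and at least $(2r-1)!$ for $\zeta\ge2r-1$. Hence
$$(\zeta)_{2r}\ge(2r-1)!\,(\zeta-2r+1)\quad\text{on }\mathbb R,$$
which gives $\sum_{v\in X}x_v\le2r-1$. Thus $\mathrm{las}^{(r)}(H_N)=(2r-1)m$.

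### 4.3 An almost positive function on $H_N$

Fix $d\ge2$. Draw $d$ independent uniform indices. If they form a free tuple, output a uniform solution, and otherwise output nothing. Let $\nu(u)$ be the probability of the output $u$. The probability of no output is at most
$$\tau=\binom d{2r}m^{1-2r}+\frac{d^2}N.$$

**Lemma 4** *The function $\nu$ satisfies (6) with $\eta=\tau+\sqrt{2rd/N}$.*

*Proof* Let $\mathbf i,\mathbf j,\mathbf j'$ be the tuples of indices of $\mathbf c,\mathbf a,\mathbf b$. By (a), we may first draw $\mathbf i$ and a uniform solution $\mathbf c$ for it, then draw $\mathbf j$ and $\mathbf j'$, and finally extend $\mathbf c$ uniformly. If $(\mathbf i,\mathbf j)$ is free, let $\bar h(\mathbf c,\mathbf j)$ be the mean of $h(\mathbf c,\mathbf a)$ over the extensions of $\mathbf c$ to $(\mathbf i,\mathbf j)$. Otherwise let $\bar h(\mathbf c,\mathbf j)=0$. In the first argument of the inner product in (6), write $h=\bar h+(h-\bar h)$.

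By (a), the part $\bar h$ contributes the expectation of $\langle\bar h(\mathbf c,\mathbf j),\bar h(\mathbf c,\mathbf j')\rangle$ over the event that $(\mathbf i,\mathbf j,\mathbf j')$ is free. Given $\mathbf c$, the unrestricted expectation is a squared norm. So this contribution is at least $-\tau$.

For the other part, fix $\mathbf c$ and $\mathbf j$. By (b) there is an orthogonal (Efron–Stein) decomposition $h-\bar h=\sum_{\mathcal B}h_{\mathcal B}$ over nonempty sets $\mathcal B$ of cells [17, Sect. 8.3]. Here $h_{\mathcal B}$ has mean zero in the variables of each cell of $\mathcal B$, and the squared $L^2$-norms of the $h_{\mathcal B}$ add up to at most 1. By (a), the decomposition does not depend on $\mathbf j'$.

If some cell of $\mathcal B$ is disjoint from $\mathbf j'$, then $h(\mathbf c,\mathbf b)$ does not depend on the remaining variables of that cell, so it is orthogonal to $h_{\mathcal B}$. A given cell meets $\mathbf j'$ with probability at most $2rd/N$. By Cauchy–Schwarz, the part $h-\bar h$ contributes at most $\sqrt{2rd/N}$ in absolute value. □

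If $\eta\le1/2$, then $\nu$ is $\eta$-positive and Lemma 3 gives $\vartheta^{(d-2)}(H_N)\ge1/(2\cdot17^d\eta)$. If $\eta>1/2$, this inequality is trivial.

For $d=2r-1$ we have $\eta\to0$ as $N\to\infty$, which proves (i). For any $d$ and large $N$ we have $\eta\le2^dm^{1-2r}$. Since $2\cdot34^d\le50^d$, this proves (ii). □

## 5 Proof of Theorem 3

Put $M=1/q$. Let $w(u,v)=0$ if $u\simeq v$, and $w(u,v)=M$ otherwise. The matrix $\bar w=w-J=(pJ-I-A_G)/q$ has norm at most $\varepsilon n$. Hence, for vector-valued functions $f,h$ on $V$,
$$\big|\mathbb E\,\bar w(u,v)\langle f(u),h(v)\rangle\big|\le\varepsilon\,(\mathbb E\|f\|^2)^{1/2}(\mathbb E\|h\|^2)^{1/2}.\tag{7}$$

For a tuple $\mathbf c$, let $w(\mathbf c)$ be the product of $w$ over all pairs of positions. It vanishes unless $\mathbf c$ is stable. Let $w(\mathbf c;\mathbf a)$ be the product over the pairs of positions of $(\mathbf c,\mathbf a)$ that are not both in $\mathbf c$. For a function $f$ on $V^j$, put $\|f\|_2^2=\mathbb E\,w(\mathbf u)\|f(\mathbf u)\|^2$.

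### 5.1 A counting lemma and the proof of (iii)

Fix $d\ge2$ and put $\delta=d^2\varepsilon M^d$. For a graph $F$ on $[d]$ and a function $f$ on $V^d$, let
$$\mathbb E_Ff=\mathbb E\,f(u_1,\dots,u_d)\prod_{ij\in F}w(u_i,u_j).$$
Let $K_X$ be the complete graph on $X\subseteq[d]$. A function $f$ on $V^j$ can be regarded as a function of the coordinates in any $j$-set $X$, and we then say that $f$ *lives on* $X$. We have $\|f\|_2^2=\mathbb E_{K_X}\|f\|^2$, and we define
$$\|f\|_*^2=\max_{F\supseteq K_X}\mathbb E_F\|f\|^2.$$
The constant function 1 lives on $\emptyset$.

The next lemma is a weighted form of the usual edge-by-edge count of subgraphs in pseudorandom graphs (cf. [11]).

**Lemma 5** *Let $f$ and $h$ live on $X$ and $Y$, and let $K_X\cup K_Y\subseteq F'\subseteq F$. Suppose that every edge of $F\setminus F'$ can be written as $il$ with $i\notin Y$ and $l\notin X$. Then*
$$\big|\mathbb E_F\langle f,h\rangle-\mathbb E_{F'}\langle f,h\rangle\big|\le\delta\,\|f\|_*\|h\|_*.$$

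*Proof* Remove the edges one at a time. When removing $il$, fix all coordinates except $u_i$ and $u_l$. The product of $w$ over the other edges present is $w_0\,\phi(u_i)\psi(u_l)$, where $w_0$ comes from the edges avoiding $i$ and $l$, and $0\le\phi,\psi\le M^d$. The function $f$ does not depend on $u_l$, and $h$ does not depend on $u_i$. By (7), the change is at most
$$\varepsilon M^d\,w_0\,(\mathbb E_{u_i}\phi\|f\|^2)^{1/2}(\mathbb E_{u_l}\psi\|h\|^2)^{1/2}.$$
Average over the fixed coordinates and apply Cauchy–Schwarz. The weights $w_0\phi$ and $w_0\psi$ belong to graphs containing $K_X$ and $K_Y$ respectively, so the change is at most $\varepsilon M^d\|f\|_*\|h\|_*$. Fewer than $d^2$ edges are removed. □

**Lemma 6** *Suppose that $\delta\le1/4$. Then $1/2\le\mathbb E_F1\le2$ for every $F$. If $\|f\|^2\le L$ everywhere, then $\|f\|_*\le\|f\|_2+\delta\sqrt{2L}$.*

*Proof* Lemma 5 gives $|\mathbb E_F1-1|\le\delta\|1\|_*^2$ for every $F$. Hence $\|1\|_*^2\le1/(1-\delta)\le2$, and the first claim follows.

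Now apply Lemma 5 to the scalar functions $\|f\|^2$ and 1, with $F'=K_X$. Since $\|f\|^4\le L\|f\|^2$, we get $\|f\|_*^2\le\|f\|_2^2+\delta\sqrt{2L}\,\|f\|_*$. This implies the second claim. □

To prove (iii), take $d=s+2$. Suppose that $\delta\le1/4$, and let $\nu(\mathbf u)=n^{-d}w(\mathbf u)$. Deleting the edges between $\mathbf a$ and $\mathbf b$ turns the sum in (6) into
$$\mathbb E_{\mathbf c}\,w(\mathbf c)\,\|\mathbb E_{\mathbf a}w(\mathbf c;\mathbf a)h(\mathbf c,\mathbf a)\|^2\ge0.$$
By Lemmas 5 and 6, $\nu$ is $2\delta$-positive. Lemma 3 gives $\vartheta^{(s)}(G)\ge1/(4\cdot17^d\delta)$, and this is trivially true if $\delta>1/4$. Since $4d^2\le4^d$, part (iii) follows.

### 5.2 Testing a certificate

Let $(g_S)$ be a certificate of value $k=\mathrm{las}^{(r)}(G)$. For $j\le r$ define the symmetric function $g_j$ on $V^j$ by $g_j(u_1,\dots,u_j)=g_{\{u_1,\dots,u_j\}}$ on stable tuples and $g_j=0$ elsewhere.

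Let $\mu>0$. Multiply the inequalities (5) by the numbers $(\mu/n)^{|U|}w(U)$ and add them. These are moments of the kind used by Feige and Krauthgamer [5] and in [12,16]. Splitting $S\cup T$ into $S\cap T$, $S\setminus T$ and $T\setminus S$ gives
$$k-\mu\ge\Sigma:=\sum_{c,a,b}\mu_{cab}\;\mathbb E\,w(\mathbf c,\mathbf a,\mathbf b)\,\langle g_{c+a}(\mathbf c,\mathbf a),g_{c+b}(\mathbf c,\mathbf b)\rangle,\tag{8}$$
where $\mathbf c,\mathbf a,\mathbf b$ have lengths $c,a,b$. Here
$$w(\mathbf c,\mathbf a,\mathbf b)=w(\mathbf c)\,w(\mathbf c;\mathbf a)\,w(\mathbf c;\mathbf b)\prod_{i,j}w(a_i,b_j).\tag{9}$$

Define an operator $D$, which lowers the number of variables by one, by $(Df)(\mathbf c)=\mathbb E_v\,w(\mathbf c;v)f(\mathbf c,v)$. Then $(D^af)(\mathbf c)=\mathbb E_{\mathbf a}w(\mathbf c;\mathbf a)f(\mathbf c,\mathbf a)$. Put
$$\hat g_j=\sum_{a=0}^{r-j}\frac{\mu^a}{a!}D^ag_{j+a},\qquad\text{so that}\qquad g_j=\sum_{a=0}^{r-j}\frac{(-\mu)^a}{a!}D^a\hat g_{j+a}.\tag{10}$$
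If the last product in (9) is replaced by 1, then $\Sigma$ becomes
$$\Lambda:=\sum_{j=0}^r\frac{\mu^j}{j!}\,\|\hat g_j\|_2^2\ge0.$$
It remains to estimate $\Sigma-\Lambda$.

### 5.3 Proof of (ii)

Take $d=2r$. The hypothesis gives $\delta\le4r^2/16^r\le1/4$. Put $\mu=2^{-18}q^2r\,\varepsilon^{-1/r}$. We must show that $k\ge\mu/2$.

By Lemma 6, $G$ has a stable set of size $2r$, so we may assume that $\mu\ge r$. Then $P:=\mu^r/r!$ is at least $\mu^j/j!$ for all $j\le r$. Using $r!\ge(r/e)^r$ and $4r^2\le4^r$, we find
$$128^{r+1}\,\delta P\le(2^{16}\cdot2^{-18}e)^r\le1.\tag{11}$$
Lemmas 5 and 2 give
$$|\Sigma-\Lambda|\le\delta\,2^r\Big(\sum_{j=0}^r\frac{\mu^j}{j!}\|g_j\|_*\Big)^2.\tag{12}$$

We want to bound $\|g_j\|_*$ by the inversion formula in (10). The difficulty is that some stable tuples may have far too many stable extensions. We show that such tuples are rare, and we use Lemma 1 on them.

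For $1\le a\le r-j$, let $\rho_a=D^a1$, a function on $V^j$, and let $\iota$ be the indicator of $\{\rho_a>4\}$. Then
$$4\|\iota\|_2^2\le\mathbb E\,w(\mathbf u)\,\iota(\mathbf u)\rho_a(\mathbf u)\le\|\iota\|_*^2.$$
Lemma 6 now gives $2\|\iota\|_2\le\|\iota\|_2+\sqrt2\,\delta$, that is, $\|\iota\|_2^2\le2\delta^2$. So the set of tuples where some $\rho_a$ exceeds 4 has weight at most $2r\delta^2$.

On this set we use $\|g_j\|^2\le L:=4^rk$. Off this set, Cauchy–Schwarz gives $\|D^a\hat g_{j+a}\|^2\le4D^a(\|\hat g_{j+a}\|^2)$. Thus (10) and Lemma 6 yield
$$\|g_j\|_*\le\|g_j\|_2+\delta\sqrt{2L}\le2\sum_{a=0}^{r-j}\frac{\mu^a}{a!}\|\hat g_{j+a}\|_2+\delta\sqrt{8rL}.$$
Since $\frac{\mu^l}{l!}\|\hat g_l\|_2\le\sqrt{P\Lambda}$ for every $l\le r$, it follows that
$$\sum_j\frac{\mu^j}{j!}\|g_j\|_*\le2\sum_{l=0}^r2^l\sqrt{P\Lambda}+(r+1)P\delta\sqrt{8rL}\le8^{r+1}\big(\sqrt{P\Lambda}+P\delta\sqrt k\big).$$
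By (12) and (11),
$$|\Sigma-\Lambda|\le128^{r+1}\big(\delta P\Lambda+\delta(\delta P)^2k\big)\le\Lambda+k.$$
So $\Sigma\ge-k$, and (8) gives $k\ge\mu/2$. This proves (ii).

### 5.4 Proof of (i)

Assume that $p\le1/2$, and put $\theta=\varepsilon/p$. Since $\theta\le2(\lambda+1)/(\Delta+1)$, it suffices to prove that
$$k\ge2^{-21}p^{-1}\theta^{-1/r}.\tag{13}$$
Recall that $k\ge\alpha(G)\ge1/p$.

Suppose first that $pr>1$. If $\varepsilon\le8^{-2r}$, then (13) follows from (ii), because $\theta\ge\varepsilon$. Otherwise $\theta^{-1/r}<64$, and (13) follows from $k\ge1/p$.

From now on let $pr\le1$. Then $M\le e^{2p}$, so $M^{r^2}\le8^r$. Moreover $|\bar w|\le1$, and $\mathbb E_v|\bar w(u,v)|=2p$ for every $u$. For $1\le a,b\le r$ define
$$Z_{a,b}(\mathbf a,\mathbf b)=\sum_F\prod_{(i,j)\in F}\bar w(a_i,b_j),$$
where $F$ runs over the bipartite graphs $F\subseteq[a]\times[b]$ without isolated vertices.

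**Lemma 7** *For vector-valued functions $f$ on $V^a$ and $h$ on $V^b$,*
$$\big|\mathbb E\,Z_{a,b}\langle f,h\rangle\big|\le128^r\varepsilon\,(2pa)^{(b-1)/2}(2pb)^{(a-1)/2}\,(\mathbb E\|f\|^2)^{1/2}(\mathbb E\|h\|^2)^{1/2}.$$

*Proof* Given $F$, let $j$ be the smallest neighbour of the left vertex 1. Let $Y$ be the set of its other neighbours, and let $X$ be the set of neighbours of the right vertex $j$ other than 1. There are at most $8^r$ possible triples $(j,X,Y)$.

Fix a triple. Write $u=a_1$ and $v=b_j$, and let $\mathbf a',\mathbf b'$ be the remaining coordinates. The graphs with this triple contribute $\bar w(u,v)\,\phi\,\psi\,R$, where
$$\phi=\prod_{l\in Y}\bar w(u,b_l),\qquad\psi=\prod_{i\in X}\bar w(a_i,v).$$
Here $R=R(\mathbf a',\mathbf b')$ is the corresponding sum over the graphs on the remaining vertices in which only vertices of $X$ and $Y$ may be isolated. Put $w_{X'}(v')=\prod_{i\in X'}w(a_i,v')$. By inclusion–exclusion on the left side,
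$$R=\sum_{X\subseteq X'\subseteq\{2,\dots,a\}}(-1)^{a-1-|X'|}\prod_{l\in Y}w_{X'}(b_l)\prod_{l\notin Y\cup\{j\}}\big(w_{X'}(b_l)-1\big).$$
We have $0\le w_{X'}\le M^r$ and $|w_{X'}(v')-1|\le M^r\sum_{i\in X'}|\bar w(a_i,v')|$. Consequently
$$\mathbb E_{\mathbf b'}|R|\phi^2\le16^r(2pa)^{b-1},\qquad\mathbb E_{\mathbf a'}|R|\psi^2\le16^r(2pb)^{a-1},$$
where the second inequality follows by symmetry.

By (7), the contribution of the triple is at most
$$\varepsilon\,\mathbb E_{\mathbf a',\mathbf b'}\,|R|\,(\mathbb E_u\phi^2\|f\|^2)^{1/2}(\mathbb E_v\psi^2\|h\|^2)^{1/2}.$$
Apply Cauchy–Schwarz with the weight $|R|$, and sum over the triples. □

Put $\kappa=2^{-16}\theta^{-1/r}$ and $\mu=\kappa/p$. If $\kappa<1$, then (13) follows from $k\ge1/p$, so assume that $\kappa\ge1$.

Expand the last product in (9) using $w=1+\bar w$, and average over the coordinates that are isolated in the resulting bipartite graph. This is in the spirit of the first step of the factorization in [2]. By (10) and the symmetry of the $g_j$,
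$$\Sigma-\Lambda=\sum_{c\ge0,\ a,b\ge1}\mu_{cab}\,\mathbb E\,w(\mathbf c)\,Z_{a,b}(\mathbf a,\mathbf b)\,\big\langle w(\mathbf c;\mathbf a)\hat g_{c+a}(\mathbf c,\mathbf a),\ w(\mathbf c;\mathbf b)\hat g_{c+b}(\mathbf c,\mathbf b)\big\rangle.$$
Apply Lemma 7 for fixed $\mathbf c$, and then Cauchy–Schwarz in $\mathbf c$. We use
$$\mathbb E\,w(\mathbf c)\,w(\mathbf c;\mathbf a)^2\|\hat g_{c+a}\|^2\le8^r\|\hat g_{c+a}\|_2^2\le8^r\,\frac{(c+a)!}{\mu^{c+a}}\,\Lambda.$$
The term $(c,a,b)$ is then at most
$$8^r\sqrt{\binom{c+a}c\binom{c+b}c}\;\cdot128^r\,\varepsilon\mu\,(2\kappa)^{(a+b)/2-1}\sqrt{\frac{a^b}{b!}\,\frac{b^a}{a!}}\;\Lambda\le(2^{12}e\kappa)^r\theta\Lambda$$
in absolute value. Here we used $\varepsilon\mu=\theta\kappa$, $a^b/b!\le e^a$ and $b^a/a!\le e^b$.

There are at most $r^3\le4^r$ terms, so $|\Sigma-\Lambda|\le(2^{16}\kappa)^r\theta\Lambda=\Lambda$. Hence $\Sigma\ge0$, and (8) gives $k\ge\mu$. This proves (13) and completes the proof of Theorem 3. □

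## 6 Proof of Theorem 4

The matrix $H=((-1)^{\omega(u,v)})_{u,v\in\mathbb F_2^{2m}}$ satisfies $H^2=4^mI$. The matrix $I+A_G$ of $G=\mathrm{Sp}_m$ is the restriction of $(J+H)/2$ to the nonzero vectors. This gives the stated parameters, and with them $q>1/2$ and $\varepsilon\le3\cdot2^{-m}$.

If $3\cdot2^{-m}\le8^{-2r}$, the lower bound follows from Theorem 3(ii). Otherwise $2^{m/r}<192$, and it follows from $\alpha(G)\ge m\ge r$.

For the upper bound, the idea is to apply the eigenvalue bound for $H$ to the sums of $r$ elements of a stable set. Let $x$ be feasible for (2), write $x_{S\cup T}=\langle v_S,v_T\rangle$, and let $\ell=\ell_V$ be as in (3). Write $\bar S=\sum_{u\in S}u$.

Suppose that $|S|=|T|=r$ and that $S\cup T$ is stable. Then $\omega(\bar S,\bar T)=r^2-|S\cap T|$ modulo 2. Moreover, $\bar S=\bar T$ implies $S=T$, because any $u\in S\triangle T$ satisfies $\omega(u,\bar S+\bar T)=|S\triangle T|-1=1$ modulo 2. For the vectors $f_u=\sum_{|S|=r,\ \bar S=u}v_S$ we therefore have
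$$\Big|\sum_{|S|=|T|=r}(-1)^{|S\cap T|}x_{S\cup T}\Big|=\Big|\sum_{u,u'}H_{uu'}\langle f_u,f_{u'}\rangle\Big|\le2^m\sum_u\|f_u\|^2=2^m\sum_{|S|=r}x_S.$$
Multiplying by $(r!)^2$, we obtain
$$\ell\big(\psi-2^mr!\,(\zeta)_r\big)\le0,\qquad\text{where }\ \psi(\zeta)=\sum_{c=0}^r(-1)^cc!\binom rc^2(\zeta)_{2r-c}.\tag{14}$$

**Lemma 8** *The polynomial $\psi$ is monic of degree $2r$, and all its zeros have modulus at most $7r$.*

*Proof* We have $\psi(\zeta)=r!\,(\zeta)_r\,\pi_r(\zeta-r)$, where $\pi_j(\zeta)=\sum_c(-1)^c\binom jc\binom\zeta{j-c}$. These are Meixner polynomials, with generating function
$$F(y)=\sum_j\pi_j(\zeta)y^j=(1+2y)^\zeta(1+y)^{-\zeta-1}.$$
From $(1+y)(1+2y)F'=(\zeta-1-2y)F$ we get
$$\zeta\pi_j=(j+1)\pi_{j+1}+(3j+1)\pi_j+2j\,\pi_{j-1}.$$
If $\pi_r(\zeta)=0$, choose $j<r$ with $|\pi_j(\zeta)|$ maximal. This maximum is at least $\pi_0=1$, and the recurrence gives $|\zeta|\le6j+2\le6r$. □

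Put $B=r\,2^{m/r}$, so that $r\le B$ and $2^mr!\le B^r$. Let $\zeta$ be real.

If $|\zeta|\ge16B$, then $\psi(\zeta)\ge(\zeta/2)^{2r}$ by Lemma 8, and $B^r|(\zeta)_r|\le(2B|\zeta|)^r\le\frac12(\zeta/2)^{2r}$. If $|\zeta|\le16B$, then $|\psi(\zeta)|\le(23B)^{2r}$, $B^r|(\zeta)_r|\le17^rB^{2r}$ and $(\zeta/2)^{2r}\le(8B)^{2r}$. In both cases
$$\psi(\zeta)-2^mr!\,(\zeta)_r\ge\tfrac12(\zeta/2)^{2r}-2(23B)^{2r}.$$
By (14), $\ell(\zeta^{2r})\le4(46B)^{2r}\le(92B)^{2r}$. The polynomial $\zeta^{2r}$ lies above its tangent at the point $\ell(\zeta)$, so $\ell(\zeta)^{2r}\le\ell(\zeta^{2r})$. Thus $\sum_ix_i=\ell(\zeta)\le92B$. □

## 7 Concluding remarks

### 7.1 Approximate solutions suffice

Theorem 1 and Lemma 3 combine into a criterion that needs no spectral hypothesis.

**Corollary 3** *If there is an $\eta$-positive function on $V^{2r}$ with $\eta>0$, then $\mathrm{las}^{(r)}(G)\ge r\,\eta^{-1/(2r)}/560$.*

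So a lower bound for Lasserre's hierarchy does not require a positive semidefinite moment matrix. It is enough to have weights on stable tuples that are nearly positive against bounded test functions. Changing such weights by a small amount in total variation, while keeping the other conditions of Definition 2, changes $\eta$ by at most that amount.

### 7.2 Some variations of the bound $\mathrm{las}^{(r)}(G)$

The sign constraints in (2) play no role in Theorems 1–4. Lemma 1 remains valid if they are dropped, or if $x_U\ge0$ is imposed for all $|U|\le2r$. The upper bounds in Sects. 4.2 and 6 do not use them. Hence the four theorems hold for both variants.

### 7.3 Open problems

For $r\ge2$, the best exponent in Theorem 1 lies between $2r-1$ and $2r$. We have not determined it.

Theorem 4 shows that the exponent $1/r$ in Theorem 3 is optimal for dense graphs. We do not know whether it is optimal when $n$ is much larger than $\Delta$.

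Finally, Corollary 2 needs a polynomial spectral gap. It would be interesting to know whether a fixed level of Lasserre's hierarchy can be polylogarithmic in $n$ on both a graph and its complement. By Corollary 1, this is the same question for the copositive hierarchy.
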